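# Tight Guarantees for Algorithm Configuration in Smoothed Pfaffian Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms convert distances into weights through a tunable exponential or power kernel, and then branch on polynomials in the weights. With $L$ parameters and $q$ weights, the Pfaffian GJ framework of Balcan, Nguyen and Sharma (2024) gives a sample complexity bound that grows as $L^2q^2$. For linkage clustering and graph-based semi-supervised learning on $n$ points, this is $n^4L^2$.

In the statistical setting, we show that the quadratic term disappears when the instances have a density, even an extremely concentrated one. A density bound $\kappa$ costs only $L\log\log\kappa$. We also prove a second bound, logarithmic in both $q$ and $\kappa$, for coordinatewise smooth instances. For a multi-parameter linkage family, these bounds and a matching construction give sample complexity $\Theta(L\min\{\log\kappa,n\}/\epsilon^2)$, for every $\kappa$ from a polynomial up to $2^{2^n}$.

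In the online setting, we obtain regret $O(\sqrt{LT\log(nL\kappa T)})$ against adaptive smoothed adversaries, for all three linkage families of that paper and for its Gaussian graph kernel. We also prove a matching lower bound. The upper bounds hold on the whole unbounded parameter space. The worst-case pseudo-dimension is not determined here.

## 1 Introduction

In data-driven algorithm design, the parameters of an algorithm are learned from past instances (Gupta and Roughgarden, 2016). The theory is well developed when the algorithm's decisions are polynomial in its parameters. Common parameters, such as a kernel bandwidth or the exponent of a power mean, enter through exponentials instead.

Balcan, Nguyen and Sharma (2024), henceforth BNS, handle such parameters using Pfaffian functions. They prove pseudo-dimension bounds of $O(n^4L^2)$ for three linkage families $\mathcal M_1,\mathcal M_2,\mathcal M_3$ and for semi-supervised learning, where $L$ distance functions are combined. They ask for lower bounds, and for online guarantees for further linkage families and for the graph kernel. Behind these questions is a basic one: how much harder does the exponential make learning?

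**Technical formulation.** In each of these four applications, a parameter $\theta\in\mathbb R^L$ turns the instance into $q$ positive weights. The output is determined by the signs of at most $K$ polynomials of degree $\Delta$ in the weights. The bound of BNS has the form
$$O\big(L^2q^2+Lq\log(L\Delta)+L\log K\big).$$
Its first term comes from the factor $2^{s(s-1)/2}$ in Khovanskii's (1991) bound for a Pfaffian chain of length $s$. Whether that factor is needed is a long-standing question. We study the problem under bounded-density assumptions of the kind that BNS use for online learning.

**Overview of the approach.** The main lemma says that, with high probability, every polynomial tested by the algorithm dominates all of its suitably scaled derivatives. The failure probability depends only on how many polynomials can be tested as *one* weight varies. This number can be polynomial when $K$ is exponential.

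The lemma has two uses. It makes the execution stable under small changes of $\theta$, which leads to a small partition of the parameter space. It also lets us simulate the execution by interval arithmetic, at a statistical cost logarithmic in the number of digits.

**Contributions.**

- We construct one partition of the parameter space, of polynomial size for fixed $L$, that works for all smooth distributions (Theorem 4.6). It gives sample complexity and regret logarithmic in $q$ (Theorems 5.1 and 7.1).
- For log-linear kernels, we replace $L^2q^2$ by a term doubly logarithmic in the density bound (Theorem 5.4). A bound on the joint density suffices. For the Gaussian kernel, a density for the underlying Euclidean points also suffices.
- We apply these results to the four families above and prove matching lower bounds for $\mathcal M_3$ (Theorems 6.4 and 7.3). For very large $\kappa$ the two settings separate: online learning must pay for $\log\kappa$, while statistical learning pays only for $n+\log\log\kappa$.

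These results cover one layer of exponentials, not every Pfaffian GJ algorithm. They also fall short of a worst-case pseudo-dimension bound. For arbitrary distributions we prove a lower bound of $\Omega(nL)$, and an upper bound with an error term for comparisons that are extremely close to ties (Theorem 5.3).

## 2 Related work

**Statistical guarantees.** The Pfaffian GJ framework builds on Goldberg and Jerrum (1995), Karpinski and Macintyre (1997), and Bartlett, Indyk and Wagner (2022). Nguyen and Nguyen (2026) prove upper and lower bounds for piecewise polynomial objectives. Bickerton et al. (2026) show that Khovanskii's bound is sharp in its degree parameters, and leave its dependence on the chain length open. Balcan et al. (2017) prove a $\Theta(n)$ pseudo-dimension bound for power-mean linkage with one parameter. Our lower bound adapts their idea of nested thresholds and makes it robust to noise.

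**Smoothed analysis.** Gupta and Roughgarden (2016) use finite parameter nets for smoothed instances, and Balcan, Dick and Vitercik (2018) introduce dispersion. Our passage from a partition to regret is the bracketing argument of Haghtalab, Roughgarden and Shetty (2020).

The closest work is Sharma (2026). He bounds the expected number of hierarchy transitions of power-mean linkage by $O(\kappa n^5\sqrt{\log n})$ for independent distances in $[1,2]$, and also treats Gaussian min-cut labeling. So polynomial smoothed complexity is already known for one linkage exponent. Wang et al. (2026) obtain sublinear regret for a cost-sensitive variant of Gaussian graph learning, with a factor exponential in the largest inverse bandwidth. Our theorems cover general algorithms, many parameters, dependent noise and unbounded parameter ranges.

**Techniques.** Controlling higher derivatives through random directional derivatives is an idea from the study of Gaussian polynomials (Kane, 2011; Kelley and Meka, 2022). We adapt it to adaptively chosen polynomials and arbitrary bounded conditional densities. For large parameters we use an isolation argument (Mulmuley, Vazirani and Vazirani, 1987; Beier and Vöcking, 2006). The two-stage count in Theorem 5.3 follows Bartlett, Maiorov and Meir (1998).

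## 3 Preliminaries

**Instances and utilities.** An instance is $x=(z,x_1,\dots,x_q)$, where $x_e\in(0,1]^L$ and $z$ is discrete side information, such as labels or a target clustering. In the applications, $e$ ranges over pairs of points and $x_e$ lists their $L$ distances. The parameter set is $\Theta\subseteq\mathbb R^L\setminus\{0\}$, and the utility is $u_\theta(x)\in[0,1]$.

**Definition 3.1.** A distribution is *$\kappa$-smooth* if each entry $x_{ei}$ has conditional density at most $\kappa$, given $z$ and all other entries.

Necessarily $\kappa\ge1$. Mixtures of $\kappa$-smooth distributions are $\kappa$-smooth.

**Statistical learning.** We say that *uniform convergence holds with complexity $D$* if $O((D+\log(1/\delta))/\epsilon^2)$ independent instances ensure the following with probability $1-\delta$: for every $\theta$, the empirical mean $\hat u_\theta$ is within $\epsilon$ of $\mathbb Eu_\theta$. Empirical maximization then returns a $2\epsilon$-optimal parameter. We use two standard results.

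**Fact 3.2** (Li, Long and Srinivasan, 2001). For a $[0,1]$-valued class of pseudo-dimension $D$, uniform convergence holds with complexity $D$ under every distribution.

**Fact 3.3** (Warren, 1968; Goldberg and Jerrum, 1995). Any $m\ge L$ real polynomials of degree at most $D\ge1$ in $L$ variables realize at most $(8eDm/L)^L$ sign vectors in $\{-1,0,1\}^m$.

**Online learning.** In round $t$, an adversary picks a $\kappa$-smooth distribution based on all earlier rounds, and the learner picks $\theta_t$. An instance $x^{(t)}$ is then drawn from that distribution and revealed. The regret is
$$\mathbb E\Big[\sup_{\theta\in\Theta}\sum_{t\le T}u_\theta(x^{(t)})-\sum_{t\le T}u_{\theta_t}(x^{(t)})\Big].$$

## 4 A smoothed GJ framework for kernel algorithms

### 4.1 Kernels

Write $\tau=\|\theta\|_1$, $b=\theta/\tau$ and $\hat\tau=\min\{\tau,1\}$. We consider three kernels:
$$\text{(G)}\ \ w_e=e^{-\langle\theta,x_e\rangle},\qquad \text{(P)}\ \ w_e=\prod_i x_{ei}^{\theta_i},\qquad \text{(M)}\ \ w_e=\langle b,x_e\rangle^{\pm\tau}.$$
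In (M), the sign is fixed and $\theta\ge0$. We call (G) and (P) *log-linear*, since $\ln w_e$ is linear in $\theta$. In all cases $w_e=e^{\tau s_e}$, where the *score* $s_e=s_e(b)$ is $-\langle b,x_e\rangle$, $\langle b,\ln x_e\rangle$ or $\pm\ln\langle b,x_e\rangle$.

Fix $\epsilon\in(0,1)$, and put $\lambda=\kappa L$ and $R=2q\lambda/\epsilon$. Call $x$ *regular* if all its entries are at least $1/R$.

**Lemma 4.1.** Under a $\kappa$-smooth distribution:

1. $x$ is regular with probability at least $1-\epsilon/2$.
2. For regular $x$, we have $|s_e(b)|\le R$ and $|s_e(b)-s_e(b')|\le R\|b-b'\|_1$.
3. For fixed $b$, the score $s_e$ has conditional density at most $\lambda$, given $z$ and $(x_f)_{f\ne e}$.

*Proof.* Part 1 is a union bound, and part 2 follows from the formulas. For part 3, choose $i$ with $|b_i|\ge1/L$. Each score is monotone in $x_{ei}$, with derivative at least $1/L$ in absolute value. ∎

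### 4.2 Kernel GJ algorithms

**Definition 4.2.** A *kernel GJ algorithm* consists of a kernel and, for each $z$, a finite decision tree. Each internal node tests the sign of a nonzero integer polynomial $p(w)=\sum_\mu c_\mu w^\mu$. The utility is a measurable function of $x$ and the leaf reached.

**Definition 4.3.** We measure such an algorithm by positive integers that bound the following quantities for every $z$.

- $K$ bounds the number of distinct polynomials in the tree.
- $\Delta$ bounds their degrees, and $S$ bounds their numbers of monomials.
- $h$ satisfies $K\le2^h$ and $\sum_\mu|c_\mu|\le2^h$ for each polynomial.
- The *axial complexity* $B$ bounds the number of distinct polynomials tested as any one weight ranges over $(0,\infty)$, with the others fixed.

We can always take $B\le K$. For average linkage, $K$ is exponential in the number of points while $B$ is polynomial (Lemma 6.1). Throughout, we write
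$$Q=\frac{2qLB\Delta h\kappa}{\epsilon},\qquad \Lambda=\frac{18q^2B\Delta^4\lambda}{\epsilon}.$$

### 4.3 Tested polynomials dominate their derivatives

**Lemma 4.4.** Fix $\theta$ and a $\kappa$-smooth distribution. With probability at least $1-\epsilon$, every polynomial $p$ tested on $w$ satisfies
$$|w^\nu\partial^\nu p(w)|\le(\Lambda/\hat\tau)^{|\nu|}\,|p(w)|\quad\text{for all multi-indices }\nu.\tag{1}$$

*Proof.* **Technical overview.** A first derivative can be controlled along one axis, where only $B$ polynomials matter. There are too many higher derivatives for a union bound, so we control them all through one random sequence of directional derivatives.

**Proof details.** Put $M=6qB\Delta^3\lambda/(\epsilon\hat\tau)$, so that $\Delta/M\le1/2$.

First let $P$ be a fixed univariate polynomial of degree at most $\Delta$. Let $\omega=e^{\tau s}$, where $s$ has density at most $\lambda$. Suppose $|\omega P'(\omega)|>M|P(\omega)|$. The identity $\omega P'/P=\sum_\zeta\omega/(\omega-\zeta)$ shows that some complex root $\zeta$ has $|1-\zeta/\omega|<\Delta/M$. Each root confines $\ln\omega$ to an interval of length at most $3\Delta/M$. Hence
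$$\Pr\big[|\omega P'(\omega)|>M|P(\omega)|\big]\le\frac{3\Delta^2\lambda}{M\tau}.\tag{2}$$
This also holds when $P\equiv0$.

Let $\vartheta_e=w_e\partial_e$. These operators commute and do not increase degree. Draw $v_{je}$, for $j\le\Delta$ and $e\le q$, uniformly from $[-1,1]$, independently of each other and of $x$. Put $D_j=\sum_ev_{je}\vartheta_e$ and $p_k=D_k\cdots D_1p$, with $p_0=p$.

Let $\mathcal F$ be the event that $|\vartheta_ep_k(w)|>M|p_k(w)|$ for some tested $p$, some $k<\Delta$ and some $e$. Fix $e$, and condition on $v$, $z$ and $(x_f)_{f\ne e}$. The tested polynomials then belong to a fixed set of size at most $B$. By (2) and a union bound,
$$\Pr[\mathcal F]\le q\cdot B\Delta\cdot\frac{3\Delta^2\lambda}{M\tau}\le\frac\epsilon2 .$$
Outside $\mathcal F$, every tested $p$ has $|p_k(w)|\le(qM)^k|p(w)|$ for all $k\le\Delta$.

Now fix an instance on which some tested $p$, some $k\le\Delta$ and some $e_1,\dots,e_k$ satisfy
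$$|\vartheta_{e_1}\cdots\vartheta_{e_k}p(w)|>(2\Delta qM)^k|p(w)|.\tag{3}$$
Let $y_j=D_j\cdots D_1\vartheta_{e_{j+1}}\cdots\vartheta_{e_k}p(w)$. As a function of $v_{je_j}$, the quantity $y_j$ is affine with slope $y_{j-1}$. So $|y_j|<|y_{j-1}|/(2\Delta)$ has probability at most $1/(2\Delta)$. With probability at least $1/2$ over $v$, we therefore have
$$|p_k(w)|=|y_k|\ge(2\Delta)^{-k}|y_0|>(qM)^k|p(w)|,$$
and $\mathcal F$ occurs. Instances satisfying (3) thus have probability at most $\epsilon$.

On every other instance, expand $w^\nu\partial^\nu=\prod_e\prod_{0\le i<\nu_e}(\vartheta_e-i)$. For $|\nu|\le\Delta$, this gives
$$|w^\nu\partial^\nu p|\le(2\Delta qM+\Delta)^{|\nu|}|p|,$$
and $2\Delta qM+\Delta\le3\Delta qM=\Lambda/\hat\tau$. Higher derivatives vanish. ∎

**Lemma 4.5.** Suppose that $p$ satisfies (1). Then:

1. $|p(w)|\ge(\hat\tau/(6q\Lambda))^\Delta\max_\mu w^\mu$, where $\mu$ ranges over the support of $p$.
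2. If $|\ln(w'_e/w_e)|\le\hat\tau/(4q\Lambda)$ for all $e$, then $|p(w')-p(w)|\le\frac23|p(w)|$.

*Proof.* Taylor's formula gives
$$p(w_1t_1,\dots,w_qt_q)=\sum_{|\nu|\le\Delta}\frac{w^\nu\partial^\nu p(w)}{\nu!}(t-\mathbf 1)^\nu .$$
For part 1, sum the absolute values of the coefficients in $t$:
$$\sum_\mu|c_\mu|w^\mu\le|p(w)|\sum_{k\le\Delta}\frac{(2q\Lambda/\hat\tau)^k}{k!}\le3(2q\Lambda/\hat\tau)^\Delta|p(w)|.$$
Then use $|c_\mu|\ge1$. For part 2, take $t_e=w_e'/w_e$, so that $\|t-\mathbf 1\|_1\le\hat\tau/(2\Lambda)$. The terms with $\nu\ne0$ sum to at most $(e^{1/2}-1)|p(w)|$ in absolute value. ∎

### 4.4 A partition for all smooth distributions

**Theorem 4.6.** There is a partition of $\Theta$ into $Q^{O(L)}$ cells, with a set of instances $E_C$ for each cell $C$, such that:

- for $x\notin E_C$, all parameters in $C$ reach the same leaf on $x$;
- $\Pr[x\in E_C]\le\epsilon$ under every $\kappa$-smooth distribution.

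*Proof.* **Technical overview.** Lemma 4.5 handles moderate $\tau$. For large $\tau$, one monomial dominates each tested polynomial. For small $\tau$, one Taylor coefficient does. We obtain probability $3\epsilon$, which suffices after rescaling $\epsilon$.

**Proof details.** Define
$$\gamma=\frac{\epsilon}{2qB\Delta\lambda},\qquad\tau_1=\frac{2h}\gamma,\qquad\rho=\frac1{8q\Lambda R\tau_1},$$
$$g_0=\Big(\frac{\epsilon}{2^{h+1}\Delta\lambda}\Big)^\Delta,\qquad C_0=2^{h+1}(\Delta R)^{\Delta+1},\qquad\tau_0=\frac{g_0}{8C_0}.$$
Partition the admissible directions $b$ into at most $(3L/\rho)^L$ sets of $\ell_1$-diameter at most $\rho$. Partition the scales into $(0,\tau_0)$, $[\tau_1,\infty)$, and subintervals of $[\tau_0,\tau_1)$ whose endpoints have ratio at most $1+\rho$. The cells are the products of these sets, intersected with $\Theta$. Both $1/\rho$ and $\ln(\tau_1/\tau_0)$ are $Q^{O(1)}$, so there are $Q^{O(L)}$ cells.

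For each cell, fix one of its directions $b$ and a reference scale, specified below. It suffices to show that the polynomials tested at this reference point keep their signs at every $(\tau',b')$ in the cell. We put into $E_C$ the nonregular instances and those excluded below. These sets do not depend on the distribution. Write $s=s(b)$ and $s'=s(b')$.

*Moderate scales.* The reference scale is the left endpoint $\tau$. Exclude the instances on which (1) fails. Since
$$|\tau's'_e-\tau s_e|\le2\rho R\tau\le\hat\tau/(4q\Lambda),$$
Lemma 4.5 shows that the signs are preserved.

*Large scales.* The reference scale is $\tau_1$. Exclude the instances on which, for some tested $p$, the two largest values of $\langle\mu,s\rangle$ over its support differ by at most $\gamma$.

On such an instance, the two exponent vectors differ in some coordinate $e$, by at least $1$. Hence the convex function $s_e\mapsto\max_\mu\langle\mu,s\rangle$ has a breakpoint within distance $\gamma$ of $s_e$. Its slopes lie in $\{0,\dots,\Delta\}$, so it has at most $\Delta$ breakpoints. Given $z$ and $(x_f)_{f\neq e}$, there are at most $B$ candidates for $p$. The excluded probability is therefore at most $2qB\Delta\lambda\gamma=\epsilon$.

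On the remaining instances, the same monomial leads at $s'$ by more than $\gamma/2$, because $|\langle\mu,s'-s\rangle|\le\Delta R\rho\le\gamma/4$. For $\tau'\ge\tau_1$, every other monomial is then smaller by a factor exceeding $e^h>2^h$. So $p$ has the sign of the leading coefficient, both at the reference point and throughout the cell.

*Small scales.* The reference scale is $\tau_0$. Expand
$$p(e^{\tau s})=\sum_{k\ge0}\frac{\tau^k}{k!}G_k(s),\qquad G_k(s)=\sum_\mu c_\mu\langle\mu,s\rangle^k .$$
Let $G_j$ be the first of these integer polynomials that is not identically zero. Then $j$ is the order of vanishing of $p$ at $\mathbf 1$, so $j\le\Delta$. Put $\Phi(\tau',b')=j!\,\tau'^{-j}p(e^{\tau's'})$. Since $|G_k(s')|\le2^h(\Delta R)^k$ and $\tau_0\Delta R\le1$,
$$|\Phi(\tau',b')-G_j(s')|\le C_0\tau'\le g_0/8\qquad\text{for }\tau'\le\tau_0.\tag{4}$$

For $t\le1$, any nonzero integer polynomial $G$ of degree at most $\Delta$ satisfies $\Pr[|G(s)|<t^\Delta]\le2\Delta\lambda t$. To see this, factor $G$ in one variable as $G'\prod_{i\le k}(s_e-\zeta_i)$, where $G'$ is the leading coefficient. Each linear factor is smaller than $t$ in absolute value with probability at most $2\lambda t$. Now apply induction to $G'$, whose degree is at most $\Delta-k$.

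By a union bound over the at most $2^h$ polynomials in the tree, we may exclude probability $\epsilon$ and assume $|G_j(s)|\ge g_0$ for all of them. Also exclude the instances on which (1) fails.

For a tested $p$, inequality (4) gives $|\Phi(\tau_0,b)|\ge7g_0/8$. By Lemma 4.5, $\Phi(\tau_0,b')$ has the same sign, and absolute value at least $7g_0/24$. By (4) again, $\Phi(\tau',b')$ differs from it by at most $g_0/4$. The sign is therefore preserved. ∎

## 5 Guarantees for statistical learning

### 5.1 Logarithmic dependence on the number of weights

**Theorem 5.1.** For a kernel GJ algorithm and a $\kappa$-smooth distribution, uniform convergence holds with complexity $L\log Q$.

*Proof.* Apply Theorem 4.6 with $\epsilon/4$, and choose $\theta_C\in C$ for each cell. By Hoeffding's inequality and a union bound, all the functions $u_{\theta_C}$ and $\mathbf 1_{E_C}$ have empirical means within $\epsilon/4$ of their expectations. The claim follows from $|u_\theta-u_{\theta_C}|\le\mathbf 1_{E_C}$ for $\theta\in C$. ∎

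It also suffices to maximize over the representatives $\theta_C$. For fixed $L$, this takes polynomially many runs of the algorithm.

### 5.2 Doubly logarithmic dependence on the density

In this subsection the kernel is log-linear. For a polynomial $p$, let $\operatorname{spr}(p)=\ln(\max_\mu w^\mu/\min_\mu w^\mu)$, with $\mu$ ranging over its support.

**Definition 5.2.** For an integer $r\ge1$, the parameter $\theta$ is *$r$-resolved* on $x$ if every tested polynomial satisfies
$$|p(w)|>2^{h-r}\min\{\operatorname{spr}(p),1\}^r\max_\mu w^\mu .$$

In particular, $\theta$ is $r$-resolved if each comparison loses fewer than $r-h$ bits to cancellation.

**Theorem 5.3.** Consider an arbitrary distribution, and draw $O((L\log(2KSr)+\log(1/\delta))/\epsilon^2)$ instances. With probability $1-\delta$, every $\theta$ satisfies
$$|\hat u_\theta-\mathbb Eu_\theta|\le\epsilon+\Pr[\theta\text{ is not $r$-resolved on }x].$$

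*Proof.* For $0\le y\le r$, enclose $e^{-y}$ between its Taylor polynomials of degrees $8r-1$ and $8r$. For $y>r$, enclose it in $[0,2^{-r}]$. Since $y^{8r}/(8r)!\le(ey/(8r))^{8r}$, the width is always at most $2^{-r}\min\{y,1\}^r$.

Simulate the tree as follows. At a node $p$, find a largest monomial $w^{\mu^*}$, breaking ties in a fixed order. Put $y_\mu=\ln w^{\mu^*}-\ln w^\mu\ge0$, and enclose
$$p(w)/w^{\mu^*}=\sum_\mu c_\mu e^{-y_\mu}$$
by interval arithmetic. If the interval excludes zero, follow the corresponding branch. Otherwise abstain. The simulation never takes a wrong branch, and it does not abstain when $\theta$ is $r$-resolved.

Define $u^-_\theta$ and $u^+_\theta$ to equal $u_\theta$, except that they equal $0$ and $1$ respectively on abstention. We bound their pseudo-dimensions. Take $N\ge L$ instances. The choices of $\mu^*$ and the tests $y_\mu\le r$ are determined by the signs of at most $2NKS^2$ affine functions of $\theta$. Once these signs are fixed, the interval endpoints are at most $2NK$ polynomials of degree at most $8r$. Their signs determine all the simulations. By Fact 3.3, the number of outcomes is at most
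$$(16eNKS^2/L)^L\,(128erNK/L)^L .$$
This is at least $2^N$ only if $N=O(L\log(2KSr))$.

Fact 3.2 therefore applies to both classes. The result follows because $u^-_\theta\le u_\theta\le u^+_\theta$ and $\mathbb E(u_\theta^+-u_\theta^-)$ is the probability of abstaining. ∎

**Theorem 5.4.** Suppose that the kernel is log-linear and that one of the following holds.

- (a) The distribution is $\kappa$-smooth.
- (b) Given $z$, the $qL$ entries have joint density at most $\kappa$.
- (c) The kernel is (G), and $x_{\{a,a'\},i}=(y_{ai}-y_{a'i})^2$ for points $y_1,\dots,y_n\in[0,1]^L$ whose joint density given $z$ is at most $\kappa$.

Then uniform convergence holds with complexity $L\log(2KS\Delta h\log Q)$.

Since $S\le(\Delta+1)^q$, this complexity is
$$O\big(Lq\log(\Delta+1)+L\log K+L\log h+L\log\log Q\big),$$
which has no quadratic term.

*Proof.* Fix $\theta$. In each case we find $k$ and $C\ge1$, independent of $\theta$, such that with probability at least $1-2\epsilon$ every tested $p$ satisfies
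$$|p(w)|\ge(\hat\tau/C)^k\max_\mu w^\mu\qquad\text{and}\qquad\operatorname{spr}(p)\le C\tau.\tag{5}$$
These inequalities make $\theta$ $r$-resolved for $r=h+k+\lceil2k\log_2C\rceil$. In each case $\log r=O(\log(2KS\Delta h\log Q))$, so Theorem 5.3 gives the claim after rescaling $\epsilon$.

In case (a), Lemmas 4.1, 4.4 and 4.5 give (5) with $k=\Delta$ and $C=\max\{6q\Lambda,2\Delta R\}$.

In case (b), apply the same lemmas to the uniform distribution, which is $1$-smooth, with $\epsilon/\kappa$ in place of $\epsilon$. This leaves $R$ and $\Lambda$ unchanged. Passing to the given distribution multiplies probabilities by at most $\kappa$.

In case (c), we have $\operatorname{spr}(p)\le2\Delta\tau$. Choose $i$ with $|\theta_i|\ge\tau/L$, and fix all coordinates of the points except $y=(y_{1i},\dots,y_{ni})$. Then
$$\ln w^\mu=\text{const}-\theta_iJ_\mu(y),\qquad J_\mu(y)=\sum_{\{a,a'\}}\mu_{\{a,a'\}}(y_{ai}-y_{a'i})^2.$$
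Distinct $\mu$ give distinct quadratic forms. For a given $p$, the product of their pairwise differences is a nonzero polynomial of degree less than $S^2$. So some $v\in\{1,\dots,S^2\}^n$ makes the integers $J_\mu(v)$ distinct.

On each chord $y^0+\xi v$ of the unit cube, with $y^0$ in the cube, we have $|\xi|\le1$. There $p$ is a sum of Gaussians as in Lemma A.1, with $t=-\theta_i$ and $A=2\Delta S^4$. Apply that lemma with $\epsilon'=\epsilon/(\kappa KnS^2)$. By Fubini's theorem, the exceptional set has volume at most $\|v\|_1\epsilon'\le\epsilon/(\kappa K)$. A union bound over $p$ and the density bound give (5), with $k=13S^3$ and $C=14L\Delta S^5/\epsilon'$. ∎

## 6 Applications

### 6.1 Data-driven agglomerative hierarchical clustering

#### 6.1.1 Problem setting

There are $n$ points and $q=\binom n2$ pairs. As in BNS, distances need not satisfy the triangle inequality. Starting from singletons, the algorithm repeatedly merges the clusters $U,V$ with the least linkage value, breaking ties in a fixed order. With $e$ ranging over pairs between $U$ and $V$, and $\beta$ in the probability simplex, the three families are
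$$\mathcal M_1:\ \Big(\min_e\langle\beta,x_e\rangle^\alpha+\max_e\langle\beta,x_e\rangle^\alpha\Big)^{1/\alpha},\qquad \mathcal M_2:\ \Big(\frac1{|U||V|}\sum_e\langle\beta,x_e\rangle^\alpha\Big)^{1/\alpha},$$
$$\mathcal M_3:\ \Big(\frac1{|U||V|}\sum_e\prod_ix_{ei}^{\alpha_i}\Big)^{1/\sum_i\alpha_i}.$$
We allow all finite parameters for which these are defined. In the upper bounds, the utility is any $[0,1]$-valued function of the instance and the cluster tree.

#### 6.1.2 Generalization guarantees

**Lemma 6.1.** Each family is a union of two kernel GJ algorithms with $\Delta=1$, $S\le n^2$, $B\le n^8$ and $h=8n$. For $\mathcal M_3$, the kernel is log-linear.

*Proof.* Split the parameters by the sign of the outer exponent. This sign determines whether the expression in parentheses is minimized or maximized. Use kernel (M) with $\theta=|\alpha|\beta$ for $\mathcal M_1$ and $\mathcal M_2$, and kernel (P) with $\theta=\alpha$ for $\mathcal M_3$.

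For $\mathcal M_1$, the tests have the forms $w_e-w_f$ and $w_e+w_f-w_{e'}-w_{f'}$. There are at most $n^8$ of them.

For $\mathcal M_2$ and $\mathcal M_3$, compare every two candidate merges at each step, using
$$|U'||V'|\sum_{e\in U\times V}w_e-|U||V|\sum_{e\in U'\times V'}w_e .$$
There are at most $16^n$ such polynomials, and the absolute coefficients of each sum to at most $2n^4$. A given merge sequence uses at most $n^5$ of them.

Now vary one weight $w_e$. It affects only the candidate merge that would unite the endpoints of $e$. Until that merge is chosen, the algorithm follows the run in which it is forbidden. Afterwards $w_e$ is irrelevant. So the merge sequence is determined by the step at which the endpoints are united. There are at most $n$ sequences, and $B\le n^6$. ∎

Theorems 5.1 and 5.4 now give the following.

**Theorem 6.2.** Under a $\kappa$-smooth distribution, uniform convergence holds for $\mathcal M_1$, $\mathcal M_2$ and $\mathcal M_3$ with complexity $L\log(nL\kappa/\epsilon)$. For $\mathcal M_3$ it also holds with complexity $L(n+\log\log(nL\kappa/\epsilon))$. For this second bound, joint density at most $\kappa$ is also sufficient.

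#### 6.1.3 A matching lower bound

We use the Hamming utility of BNS with two clusters. The output is the partition at the root of the tree. Its utility is one minus the fraction of points on which it differs from the target, under the better matching of clusters.

Let $n\ge100$ and $m=\lceil n/8\rceil$. Fix disjoint sets $U_0,V_0$ of $2m$ points each, and let $W$ contain the other points. Define two targets,
$$Y_+=\{U_0\cup W,\ V_0\},\qquad Y_-=\{U_0,\ V_0\cup W\}.$$
Their Hamming distance is $\phi=|W|/n\le1/2$. By the triangle inequality, the utilities of any output against them satisfy
$$u_++u_-\le2-\phi,\qquad|u_+-u_-|\le1/2.\tag{6}$$

For $a,t\in[1,2]$, define a binary search by
$$t_1=t,\qquad \sigma_l=\operatorname{sign}(t_l-a),\qquad t_{l+1}=t_l-\sigma_l2^{-l-1}.$$

**Lemma 6.3.** Let $i\le L$, $1\le j\le\min\{k,n/100\}$ and $t\in[1,2]$. There is a box $X(i,j,t)$ of distance arrays, with side $\xi=2^{-9k-20}/(Ln^2)$, that has the following property. Let $\alpha\in[1,2]^L$ and $a=\alpha_i$, and suppose that $|a-t_l|\ge2^{-k-1}$ for all $l\le j$. Then on every array in the box, the output of $\mathcal M_3$ satisfies
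$$u_++u_-=2-\phi\qquad\text{and}\qquad\sigma_j(u_+-u_-)\ge0.44 .$$

*Proof.* **Technical overview.** Single points join one of two large clusters, one after another. Each choice shifts the threshold for the next, so the run carries out the binary search. A large block makes the last choice.

**Proof details.** Split $W$ into points $g_1,g_1',\dots,g_{j-1},g_{j-1}'$ and a block $H$. Then $|H|\ge0.44n$. We write $g_j$ for any point of $H$. Put $\rho_l=8^{l-k-2}$ and $\eta=2^{-k}/n$.

Set all distance functions except the $i$-th equal to $1$. Define the $i$-th as follows.

- It is $\rho_0$ inside each of $U_0$, $V_0$ and $H$, and it is $1$ between $U_0$ and $V_0$.
- From $g_l$, it is $\rho_le^{\eta}$ to one half of $U_0$, and $\rho_le^{-\eta}$ to the other half. It is $\rho_le^{t\eta^2/2}$ to $V_0$.
- From $g_l$, it is $\rho_le^{\zeta_c}$ to $g_c$ and $\rho_le^{-\zeta_c}$ to $g'_c$, for $c<l$. Here $\zeta_c=m\eta^22^{-c-2}$.
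- From $g'_l$, it is $3\rho_l$ to $g_l$. It is $2\rho_l$ to $U_0$, $V_0$ and all $g_c,g_c'$ with $c<l$.

The algorithm merges the pair with the least mean $a$-th power of distance. It first forms $U_0$, $V_0$ and $H$.

Suppose that stage $l$ begins with clusters $U\supseteq U_0$ and $V\supseteq V_0$ of equal size. Suppose also that, for each $c<l$, the points $g_c,g'_c$ lie on opposite sides, with $g_c\in U$ exactly when $\sigma_c=1$.

The merges of $g_l$ with $U$ or $V$ have mean at most $(1.02\rho_l)^a$; when $l=j$, these are the merges of $H$. The pair $(U,V)$ has mean at least $1/4$, and all other pairs have mean at least $(2\rho_l)^a$. So $g_l$ joins $U$ or $V$. Its mean to $U$ minus its mean to $V$ is $\rho_l^a/|U|$ times
$$2m\cosh(a\eta)-2me^{at\eta^2/2}+2\sum_{c<l}\sigma_c\sinh(a\zeta_c)=ma\eta^2(a-t_l)+\mathcal E .$$
Taylor's formula gives $|\mathcal E|\le11m\eta^4\le m\eta^22^{-k-2}$. Hence $g_l$ joins $U$ exactly when $\sigma_l=1$. The two means differ by at least
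$$\rho_0^2\,(m/n)\,\eta^22^{-k-2}\ge2^{-9k-17}n^{-2}.$$

If $l<j$, the point $g'_l$ merges next. Its mean to the cluster without $g_l$ is $(2\rho_l)^a$, and every other candidate is larger by at least $\rho_0^2/n$. This restores the hypothesis for stage $l+1$.

After stage $j$ only two clusters remain. Their Hamming distances to the targets are $(j-1)/n$ and $(|H|+j-1)/n$. The nearer target is $Y_+$ exactly when $\sigma_j=1$. This gives both conclusions.

Finally, obtain the box by decreasing each entry by an amount in $[0,\xi]$. Each weight changes by at most $2L\xi$. Every decision above has margin greater than $4L\xi$, apart from the irrelevant order of merges inside the three initial blocks. ∎

**Theorem 6.4.** Let $n\ge100$, $\kappa\ge(nL)^8$ and $\epsilon\le1/40$. Suppose that a learner returns an $\epsilon$-optimal parameter for $\mathcal M_3$ with probability at least $3/4$, under every $\kappa$-smooth distribution. Then it needs $\Omega(L\min\{\log\kappa,n\}/\epsilon^2)$ instances.

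Consequently, for $(nL/\epsilon)^8\le\kappa\le2^{2^n}$, the sample complexity is
$$\Theta\big(L\min\{\log\kappa,n\}/\epsilon^2\big).$$
Moreover, the pseudo-dimension of the utility class is at least $L\lfloor n/100\rfloor$.

*Proof.* Let $k=\min\{\lfloor n/100\rfloor,\lfloor(\log_2\kappa)/36\rfloor\}$. The assumptions give $k\ge1$ and $1/\xi\le\kappa$. Take $t=3/2$. Divide $[1,2]$ into $2^k$ equal intervals. Their midpoints satisfy the separation condition of Lemma 6.3 and realize all sign vectors $(\sigma_1,\dots,\sigma_k)$.

For $\omega\in\{\pm1\}^{L\times k}$, define a distribution as follows. Draw $(i,j)$ uniformly, and draw the distances uniformly from $X(i,j,3/2)$. Choose the target $Y_+$ with probability $1/2+10\epsilon\omega_{ij}$, and $Y_-$ otherwise. This distribution is $\kappa$-smooth.

Let $D_{ij}(\alpha)$ be the mean of $u_+-u_-$ on the box, and put
$$c(\alpha)=\frac1{Lk}\sum_{i,j}\omega_{ij}D_{ij}(\alpha).$$
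By (6), the expected utility of any $\alpha$ is at most $1-\phi/2+10\epsilon\,c(\alpha)$. By Lemma 6.3, some vector of midpoints attains at least $1-\phi/2+4.4\epsilon$. An $\epsilon$-optimal output $\hat\alpha$ must therefore have $c(\hat\alpha)\ge0.34$.

Choose $\omega$ uniformly, and reveal each sample's index $(i,j)$ to the learner. Flipping one $\omega_{ij}$ changes the law of $N$ samples by Kullback–Leibler divergence at most $1200N\epsilon^2/(Lk)$. If $N\le Lk/(9600\epsilon^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. Since $|D_{ij}|\le1/2$, it follows that $\mathbb E\,c(\hat\alpha)\le1/8$. Markov's inequality, applied to $c(\hat\alpha)+1/2\ge0$, gives
$$\Pr[c(\hat\alpha)\ge0.34]\le0.625/0.84<3/4.$$
So the learner fails for some $\omega$. Theorem 6.2 supplies the matching upper bound.

For the last claim, take $k=\lfloor n/100\rfloor$ and one instance from each box, with target $Y_+$. The vectors of midpoints shatter these instances at threshold $1-\phi/2$. ∎

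### 6.2 Data-driven graph-based semi-supervised learning

#### 6.2.1 Problem setting

The $n$ points are divided into a nonempty labeled set $\mathcal L$, with labels in $\{\pm1\}$, and an unlabeled set $\mathcal U$. The graph has weights $\exp(-\langle\beta,x_e\rangle/\sigma^2)$. This is kernel (G) with $\theta=\beta/\sigma^2$. Let $\mathbf W$ be the weight matrix and $\mathbf D$ the diagonal degree matrix. The harmonic method predicts the signs of
$$f_{\mathcal U}=(\mathbf D_{\mathcal{UU}}-\mathbf W_{\mathcal{UU}})^{-1}\mathbf W_{\mathcal{UL}}f_{\mathcal L}.$$
The utility is the accuracy of these predictions.

#### 6.2.2 Generalization guarantees

**Theorem 6.5.** Under a $\kappa$-smooth distribution, uniform convergence over all $\beta$ and $\sigma\neq0$ holds with complexity $L\log(nL\kappa/\epsilon)$. Under any of conditions (a)–(c) of Theorem 5.4, it holds with complexity $L(n\log n+\log\log(nL\kappa/\epsilon))$.

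*Proof.* The matrix $\mathbf D_{\mathcal{UU}}-\mathbf W_{\mathcal{UU}}$ is positive definite. By Cramer's rule, each prediction is the sign of a determinant whose entries are integer linear forms in $w$. In each row, the absolute coefficients sum to at most $3n$. So the determinant has degree at most $n$, and its absolute coefficients sum to at most $(3n)^n$.

We may therefore take $K=B=\Delta=n$, $S=(3n)^n$ and $h=\lceil n\log_2(3n)\rceil$. Now apply Theorems 5.1 and 5.4. ∎

## 7 Online learning

### 7.1 A general regret bound

The partition of Theorem 4.6 does not depend on the distribution. It can therefore be used against an adaptive adversary, with no need to verify dispersion.

**Theorem 7.1.** For every kernel GJ algorithm, there is a learner with regret
$$O\Big(\sqrt{LT\log(2qLB\Delta h\kappa T)}\Big).$$

*Proof.* Apply Theorem 4.6 with $\epsilon=1/(2T)$, and let $J$ be the number of cells. Run exponential weights on one representative $\theta_C$ of each cell. Its regret against the best representative is at most $\sqrt{(T\ln J)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Also,
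$$\sup_\theta\sum_tu_\theta(x^{(t)})\le\max_C\sum_tu_{\theta_C}(x^{(t)})+\max_C\sum_t\mathbf 1_{E_C}(x^{(t)}).$$
Each indicator has conditional mean at most $\epsilon$ given the past. Hoeffding's lemma, applied conditionally, bounds the expectation of the last maximum by $\epsilon T+\sqrt{(T\ln J)/2}$. ∎

### 7.2 Applications

Lemma 6.1 and the proof of Theorem 6.5 give the following.

**Corollary 7.2.** Each of $\mathcal M_1$, $\mathcal M_2$, $\mathcal M_3$ and the Gaussian graph kernel can be tuned online with regret $O(\sqrt{LT\log(nL\kappa T)})$.

**Theorem 7.3.** Let $n\ge100$, $\kappa\ge(nL)^8$ and $T\ge L\log_2\kappa$. Every online learner for $\mathcal M_3$ has regret $\Omega(\sqrt{LT\log\kappa})$ against some $\kappa$-smooth adversary. This matches Corollary 7.2 when also $\kappa\ge T$.

*Proof.* We use the majority argument of Ben-David, Pál and Shalev-Shwartz (2009). Let $k=\lfloor(\log_2\kappa)/36\rfloor$. Divide time into $Lk$ epochs of length at least $\lfloor T/(Lk)\rfloor$, and assign $k$ epochs to each coordinate. Maintain an interval for each coordinate, initially $[1,2]$.

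In an epoch for coordinate $i$, let $t$ be the midpoint of its interval. In each round, draw the distances uniformly from $X(i,1,t)$, and choose $Y_+$ or $Y_-$ by a fair coin. After the epoch, keep the lower half of the interval if $Y_+$ was in the majority, and the upper half otherwise.

By (6), the learner's expected utility is at most $1-\phi/2$ per round. Let $\alpha$ be the vector of final midpoints. Each coordinate is at distance at least $2^{-k-1}$ from every threshold used for it, and lies on the majority side.

By Lemma 6.3, the utility of $\alpha$ in an epoch exceeds the baseline of $1-\phi/2$ per round by at least $0.22$ times the absolute difference between the two target counts. That difference has expectation $\Omega(\sqrt{T/(Lk)})$. Summing over the epochs gives $\Omega(\sqrt{LkT})$. ∎

## 8 Conclusion and future directions

For the log-linear kernels studied here, the quadratic term in the Pfaffian GJ bound can matter only when comparisons are extraordinarily close to ties. A very weak density assumption makes such ties rare. For $\mathcal M_3$, the resulting statistical and online rates are optimal over a wide range of smoothness levels.

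The main remaining question is whether the term $\log\log\kappa$ can be removed, which would give a distribution-free bound of order $nL$ for $\mathcal M_3$. It would also be useful to treat nested exponentials, and to decide whether semi-supervised learning with the harmonic method needs a number of instances linear in $n$.

## Appendix A. Anti-concentration for sums of Gaussians

**Lemma A.1.** Let $F=\sum_{\mu=1}^SF_\mu$, where $F_\mu(\xi)=c_\mu\exp(t(a_\mu\xi^2+b_\mu\xi))$ and $t,c_\mu$ are nonzero reals. Suppose that the $a_\mu$ are distinct integers and that $|a_\mu|,|b_\mu|\le A$, where $A\ge1$. For $\epsilon'\in(0,1)$, put $\beta=\epsilon'\min\{|t|,1\}/(7AS)$. Then
$$|F(\xi)|\ge\beta^{13S^3}\max_\mu|F_\mu(\xi)|$$
for all $\xi\in[-1,1]$ outside a set of measure at most $\epsilon'$.

*Proof.* Let $\bar t=\max\{|t|,1\}$ and $D=\bar t^{-1}\,d/d\xi$. Write $F_\mu=c_\mu e^{\psi_\mu}$ and $D^jF_\mu=H_{j\mu}F_\mu$. Leibniz's rule gives
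$$H_{j+1,\mu}=H_{j\mu}D\psi_\mu+jH_{j-1,\mu}D^2\psi_\mu .$$
Hence $|H_{j\mu}|\le(7AS)^j\le\beta^{-j}$ on $[-2,2]$ for $j\le S$. Also, $H_{j\mu}$ is a polynomial of degree at most $j$, in which $\xi^j$ has coefficient $(2a_\mu t/\bar t)^j$.

By Vandermonde's formula, $V=\det(H_{j\mu})_{0\le j<S,\,1\le\mu\le S}$ has degree $\binom S2$. Its leading coefficient is at least $\min\{|t|,1\}^{\binom S2}$ in absolute value. Call $\xi_0\in[-1,1]$ *good* if it is at distance at least $\epsilon'/(2S^2)$ from every complex root of $V$. The other points have measure at most $\epsilon'/2$.

At a good point, $|V(\xi_0)|\ge\beta^{S^2}$. Put $m_0=\max_\mu|F_\mu(\xi_0)|$. Cramer's rule gives some $j<S$ with $|D^jF(\xi_0)|\ge\beta^{3S^2}m_0$.

Let $I$ be the interval of radius $\beta^{6S^2}/\bar t$ about $\xi_0$. On $I$, we have $|F_\mu|\le2m_0$ and $|D^{j+1}F|\le2S\beta^{-S}m_0$. It follows that
$$|D^jF|\ge c:=\tfrac12\beta^{3S^2}m_0\quad\text{on }I.$$

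Let $Z=\{\xi\in I:|F(\xi)|\le c\beta^{9S^3}\}$. If $j=0$, then $Z$ is empty. Otherwise, suppose $Z$ has measure $\ell>0$ in the variable $\bar t\xi$. It then contains $j+1$ points at mutual distance at least $\ell/(2j)$ in that variable. The mean value theorem for divided differences gives
$$c/j!\le(j+1)\,c\beta^{9S^3}(2j/\ell)^j.$$
Thus $\ell\le2S^2\beta^{9S^2}$, and $Z$ occupies at most an $\epsilon'/16$ fraction of $I$. The claimed inequality holds on $I\setminus Z$.

All these intervals have the same radius. We can therefore cover the good points by a subfamily in which each point lies in at most two intervals. The intervals lie in $[-2,2]$, so their total length is at most $8$. Their exceptional sets have total measure at most $\epsilon'/2$. ∎
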